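# Successful α-levels of the fuzzy multiobjective gradient descent method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient descent method of Nagalo, Compaoré and Dalie is run separately at each level α of a fuzzy multiobjective problem. We ask at which levels it approaches a weakly Pareto optimal point from a given start, in exact arithmetic and without a stopping tolerance. We consider quadratic objectives that have one symmetric triangular coefficient each and are strongly convex on the initial level set. The successful levels then form a $G_\delta$ set up to a countable set, and exactly a $G_\delta$ set if the Armijo rule never backtracks. Our main result is a converse, valid for Armijo parameters at most $1/2$. For each $\alpha_0<1$, a single objective with rational coefficients, minimized at the origin at every level, realizes every $G_\delta$ subset of $[0,1]$ containing $(\alpha_0,1]$ as the starting point varies on a line segment. In particular, with rational data the method can succeed at all rational levels and fail at almost every level in $[0,0.99]$. Deciding success at a rational level can be $\Pi^0_2$-complete.

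**2020 AMS Classification:** 90C29, 90C70, 03D35, 54H05

**Keywords:** Fuzzy multiobjective optimization, Gradient descent method, α-level, $G_\delta$ set, Undecidability.

## 1. Introduction

Steepest descent for several objectives moves along a common descent direction, obtained from a quadratic subproblem [7]. For crisp, smooth, strongly convex objectives, its accumulation points are Pareto optimal whatever the starting point.

Imprecise coefficients lead to interval-valued or fuzzy objectives. Mondal and Ghosh [10] adapted the method to intervals by means of the generalized Hukuhara (gH) gradient, and a Newton version followed [11]. Nagalo, Compaoré and Dalie [12] treated fuzzy objectives by running the method on each α-cut. They proved that accumulation points are Pareto critical. In their experiments they fix a starting point and tabulate the output for $\alpha=0,0.1,\dots,1$. They read the tables as evidence of robustness in α and advise the user to try several levels.

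A critical point of this method need not be optimal, even for a convex objective (Example 3.3). The tables therefore raise a question which, to our knowledge, has not been considered. *Once the problem and the starting point are fixed, what can the set of levels at which the method finds a solution look like?* The α-cuts shrink as α grows, so one might expect an interval ending at 1, or finitely many intervals when the data are quadratic.

We answer this question for quadratic objectives with one symmetric triangular coefficient each, in three steps.

(i) We give necessary conditions. Without backtracking the set is a $G_\delta$, and if the objectives are centered at a common minimizer it contains a neighborhood of 1.

(ii) We prove that these two conditions are sufficient. Once the neighborhood of 1 is fixed, one objective realizes all such sets.

(iii) We determine which of these sets arise from rational data. It follows that no algorithm can recognize the successful rational levels.

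The construction uses the classical coding of Turing machines by piecewise affine maps [9, 14]. Its new parts are an exact simulation inside the fuzzy method, which works across levels with the same data, and a mechanism that turns infinitely many arbitrarily small signals into convergence to the minimizer.

Section 2 recalls the method. Section 3 defines the problems and proves the necessary conditions. Section 4 contains the simulation, and Section 5 the main theorem. Examples, a discussion and a conclusion occupy Sections 6, 7 and 8.

## 2. Preliminaries

Absolute values, minima and inequalities of vectors are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, and $s_+=\max\{s,0\}$. Throughout,
$$t=1-\alpha,\qquad \tau=t^3 .$$

**Definition 2.1.** Let $\tilde u=(-1,0,1)$ be the symmetric triangular fuzzy number, and let $f,w:\mathbb R^m\to\mathbb R$ be of class $C^1$. The fuzzy function $\tilde{\mathcal H}=f\oplus\tilde u\odot w$ has α-cut $[\mathcal H^-,\mathcal H^+]$, with *endpoints* $\mathcal H^\pm=f\pm t|w|$.

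Where $w>0$, the partial gH-derivatives of $\tilde{\mathcal H}$ exist and are the triangular numbers $\partial_jf\oplus\tilde u\odot\partial_jw$, which depend continuously on the point. By [12, (4.3)], the upper end of the α-cut of $\nabla_{gH}\tilde{\mathcal H}(x)^T\odot v$ is
$$h(x,v)=\nabla f(x)^Tv+t\,|\nabla w(x)|^T|v| .$$

Consider objectives $\tilde{\mathcal H}_1,\dots,\tilde{\mathcal H}_n$ of this form.

**Definition 2.2.** ([12]) At level α, a point $x$ is *weakly Pareto optimal* if no point makes all $2n$ endpoints $\mathcal H_i^\pm$ strictly smaller. It is *Pareto critical* if no $v$ satisfies $h_i(x,v)<0$ for all $i$.

We fix $\eta\in(0,1)$ and $\theta\in(0,\frac12]$. The values used in [12] are $\eta=\frac12$ and $\theta=0.001$.

**Algorithm 1.** ([12], with the stopping test removed) Given α and $x^0$, repeat for $q=0,1,\dots$:

1. Compute $\vartheta^q=\arg\min_v\big(\max_ih_i(x^q,v)+\frac12\|v\|^2\big)$.
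2. Take the largest $s_q\in\{1,\eta,\eta^2,\dots\}$ such that $\mathcal H_i^\pm(x^q+s_q\vartheta^q)\le\mathcal H_i^\pm(x^q)+\theta s_qh_i(x^q,\vartheta^q)$ for all $i$ and both signs.
3. Set $x^{q+1}=x^q+s_q\vartheta^q$.

The functions $h_i$ are positively homogeneous in $v$, so minimality along the ray through $\vartheta^q$ gives
$$\max_ih_i(x^q,\vartheta^q)=-\|\vartheta^q\|^2. \tag{2.1}$$

**Definition 2.3.** A subset of $\mathbb R$ is a *$G_\delta$ set* if it has the form $\bigcap_k\bigcup_lI_{kl}$, where the $I_{kl}$ are open intervals, possibly empty, with rational endpoints. It is *effective* if the map $(k,l)\mapsto I_{kl}$ can be chosen computable.

**Lemma 2.4.** (Tarski–Seidenberg, see [1]) *A subset of $\mathbb R$ defined by a first-order formula built from polynomial inequalities is a finite union of points and intervals. The truth of such a sentence with rational coefficients is decidable.*

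## 3. Fuzzy quadratic problems and their successful levels

**Definition 3.1.** A *quadratic problem* consists of a point $x^0$ and objectives $\tilde{\mathcal H}_i=f_i\oplus\tilde u\odot w_i$ with two properties. First, the functions $f_i\pm w_i$ are strictly convex quadratic polynomials. Second, every $w_i$ is positive on the compact convex set
$$\Omega=\{x: f_i(x)\le f_i(x^0),\ i=1,\dots,n\}.$$
The problem is *centered* if, for symmetric matrices $A_i,W_i$,
$$f_i(x)=\tfrac12x^TA_ix,\qquad w_i(x)=1+\tfrac12x^TW_ix,\qquad A_i\pm W_i\succ0,\qquad f_i(x^0)<1 .$$
It is *rational* if its coefficients and $x^0$ are rational. It is *without backtracking* if $s_q=1$ for all $q$ and all α.

On Ω, the endpoints are the strongly convex quadratics $f_i\pm tw_i$. In a centered problem $|w_i-1|<f_i$ away from the origin. Hence the positivity of $w_i$ on Ω is automatic, and the origin is the strict global minimizer of every endpoint at every level.

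**Definition 3.2.** A level α is *successful* if every accumulation point of the sequence $x^q(\alpha)$ generated by Algorithm 1 is weakly Pareto optimal at that level. The set of successful levels is denoted by $\mathcal S$.

The iterates stay in Ω, because $f_i$ is the mean of the two endpoints. For a centered problem, success therefore means that $x^q(\alpha)\to0$.

**Example 3.3.** Take $n=1$, $x^0=(\frac12,\frac12)$ and
$$f=\tfrac32(x_1^2+x_2^2)-2x_1x_2,\qquad w=1+x_1^2-x_2^2 .$$
This problem is centered. At $x=(u,u)$ we have $\nabla f=(u,u)$ and $\nabla w=(2u,-2u)$, so the direction is $-(1-2t)_+x$. The unit step is accepted, and $x^q=\min\{1,2t\}^qx^0$. Thus $\mathcal S=(\frac12,1]$.

**Remark 3.4.** For $\alpha\le\frac12$, this starting point is critical but not weakly Pareto optimal. Proposition 3.8 of [12] would exclude such points under convexity. Its proof rests on identifying the gH-directional derivative with the coordinatewise product $\nabla_{gH}\tilde{\mathcal H}^T\odot v$, and continuity of the gH-gradient does not imply this identity. It already fails for the first objective of [12, Example 3.5]. There, at $x=(\frac12,\frac12)$, $v=(1,-1)$ and $\alpha=0$, the derivative is $[-1,-1]$ and the product is $[-3,1]$.

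We now establish the restrictions on $\mathcal S$.

**Proposition 3.5.** *For every quadratic problem the following hold.*

*(i) $\mathcal S$ is the union of a $G_\delta$ set and a countable set.*

*(ii) If the problem is without backtracking, then $\mathcal S$ is a $G_\delta$ set. This set is effective if the problem is also rational.*

*(iii) If the problem is centered, then $(\alpha_0,1]\subseteq\mathcal S$ for some $\alpha_0<1$.*

*Proof.* Let $L$ bound the Hessians of the $f_i\pm w_i$, and let $p=f_i\pm tw_i$. If $Ls\le2(1-\theta)$, then (2.1) gives
$$p(x^q+s\vartheta^q)\le p(x^q)+sh_i(x^q,\vartheta^q)+\tfrac L2s^2\|\vartheta^q\|^2\le p(x^q)+\theta sh_i(x^q,\vartheta^q).$$
Averaging over the two signs shows that the trial point lies in Ω, where these functions $p$ are the endpoints. Such a step is therefore accepted, and $s_q\ge s_*>0$ with $s_*$ independent of $q$ and α.

(i) For $x\in\Omega$ put
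$$\Psi(\alpha,x)=\max_{y\in\Omega}\ \min_{i,\pm}\big(\mathcal H_i^\pm(x)-\mathcal H_i^\pm(y)\big).$$
This function is continuous, nonnegative and nonincreasing along the iterates. A point that improves all endpoints of $x$ lies in Ω, so Ψ vanishes exactly at the weakly Pareto optimal points. Consequently
$$\mathcal S=\bigcap_{k\ge1}\bigcup_{q\ge0}O_{kq},\qquad O_{kq}=\{\alpha\in[0,1]:\Psi(\alpha,x^q(\alpha))<1/k\}.$$
Only finitely many step lengths can occur, so Lemma 2.4 applies to $O_{kq}$. This set differs from its interior by finitely many points, which proves (i).

(ii) The subproblem is uniformly strongly convex and its coefficients are continuous in $(\alpha,x)$, so its minimizer is continuous. Without backtracking, $x^q(\alpha)$ is thus continuous and $O_{kq}$ is open in $[0,1]$. For rational data, Lemma 2.4 lets us enumerate the rational open intervals $I$ with $I\cap[0,1]\subseteq O_{kq}$, uniformly in $k$ and $q$.

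(iii) There is $c>0$ such that, for all small $t$,
$$h_i(x,-x)\le-x^TA_ix+t\|W_i\|\|x\|^2\le-c\|x\|^2 .$$
Testing the subproblem with $v=-cx^q$ and using (2.1) gives $\|\vartheta^q\|\ge c\|x^q\|$. The Armijo rule gives $\theta s_*\sum_q\|\vartheta^q\|^2\le f_1(x^0)$. Hence $x^q\to0$. □

## 4. Simulation by the gradient descent method

In this section we show that Algorithm 1, applied to one centered objective, reproduces a large class of piecewise linear recursions. We first remove the symmetry constraint on $W$. We then simulate decreasing recursions, and finally allow variables that may increase.

### 4.1. Doubling the variables

**Lemma 4.1.** *Let $M,B$ be rational $N\times N$ matrices, with $M$ symmetric and $0\preceq M\preceq\frac12I$. Let $(T_tu)_j$ be the point nearest to $u_j$ in the interval*
$$\big[(Mu)_j-t|Bu|_j,\ (Mu)_j+t|Bu|_j\big]. \tag{4.1}$$
*There is a centered objective on $\mathbb R^{2N}$ with rational coefficients for which, at every level and every $x=(u,u)$ with $f(x)<1$, Algorithm 1 accepts the unit step and moves to $(T_tu,T_tu)$.*

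*Proof.* Write $x=(u+v,u-v)$, choose a rational $\Lambda>2\|B\|^2$, and set
$$f=u^T(I-M)u+\Lambda\|v\|^2,\qquad w=1+2v^TBu .$$
The forms $f\pm(w-1)$ are at least $\frac12\|u\|^2+\Lambda\|v\|^2-2\|B\|\|u\|\|v\|$, so they are positive definite.

At $v=0$ we have $\nabla f=(g,g)$ with $g=u-Mu$, and $\nabla w=(Bu,-Bu)$. The subproblem separates by coordinates. Its solution is $\vartheta=(d,d)$, where
$$d_j=-\operatorname{sign}(g_j)\big(|g_j|-t|Bu|_j\big)_+ .$$
Thus $u+d=T_tu$. On the diagonal $v=0$ the endpoints are $f\pm t$. With $h=h(x,\vartheta)=-\|\vartheta\|^2$, we have
$$f(x+\vartheta)-f(x)=2g^Td+d^T(I-M)d\le h+\tfrac12\|\vartheta\|^2=\tfrac12h\le\theta h .$$
Hence the unit step is accepted. □

### 4.2. Decreasing recursions

**Definition 4.2.** A *one-layer function* is a rational linear combination of rational linear forms and their absolute values. A *two-layer map* is a map whose components are rational linear combinations of one-layer functions and their absolute values.

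Two-layer maps are Lipschitz and positively homogeneous. A positive part, or a minimum or maximum of two terms, uses one layer.

**Proposition 4.3.** *Let $F:\mathbb R^d\to\mathbb R^d$ be a two-layer map and let $\mathcal Z\subset\mathbb R_+^d$ be bounded. For $Z^0\in\mathcal Z$, let $Z^\infty$ be the limit of*
$$Z^{k+1}=\min\{Z^k,\ \tau|F(Z^k)|\}. \tag{4.2}$$
*There are a centered objective with rational coefficients, a rational affine map ι and a number $c>0$ with the following properties. For every $Z^0\in\mathcal Z$, the problem with $x^0=\iota(Z^0)$ is centered and without backtracking. At every level its iterates converge, the first $d$ coordinates of the limit are $cZ^\infty$, and the limit is zero if and only if $Z^\infty=0$.*

*Proof.* **Step 1: the matrices.** For $z\ge0$ we can write
$$F(z)=B_3\big|B_2|B_1z|\big|$$
with rational matrices. Indeed, including identity rows in $B_1$ and $B_2$ carries nonnegative quantities unchanged through a layer.

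Append a zero row to $B_1$. Extend $B_2$ by a diagonal block equal to 1, and append a column of ones to $B_3$. This leaves $F$ unchanged and creates one *spare* coordinate in each layer.

Let $u=(z,o,p,p',p'')$. Here $z\in\mathbb R^d$, the entries $o,p''$ are scalars, and $p,p'$ have one entry for each row of $B_1,B_2$ respectively. Call the $N_0\ge2$ coordinates other than $z$ the *block*. Put
$$y=p-o\mathbf 1,\qquad y'=p'-o\mathbf 1,\qquad \pi=p''-o,\qquad Y=(y,y').$$
Let $M$ be $\mathbf 1\mathbf 1^T/(2N_0)$ on the block and zero elsewhere, and define
$$Bu=(B_3y',\ 0,\ B_1z,\ B_2y,\ \Gamma\mathbf 1^Tz).$$
The rational number $\Gamma>0$ will be fixed in Step 4 and depends only on $B_1,B_2,B_3$.

We use the objective of Lemma 4.1. Since $T_t$ is positively homogeneous, it suffices to study its orbit from a point $u^0$ that is a rational affine function of $Z^0$. We then take $\iota(Z^0)=c(u^0,u^0)$, with $c$ rational and so small that $f<1$ on $\iota(\mathcal Z)$.

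**Step 2: small $t$.** Choose $t_0\in(0,1)$ with $t_0\|B\|\le\frac14$ and $t_0^3\|F(z)\|\le\frac12\|z\|$ for all $z$. If $t<t_0$, then $\|T_tu\|\le\frac34\|u\|$ by (4.1), and $\|Z^{k+1}\|\le\frac12\|Z^k\|$. Both sequences tend to zero, as required. From now on let $t\ge t_0$.

**Step 3: the intended orbit.** Consider the recursion
$$\begin{gathered}z^{q+1}=\min\{z^q,\,t|B_3y'^{\,q}|\},\qquad y^{q+1}=t|B_1z^q|,\qquad y'^{\,q+1}=t|B_2y^q|,\\ \pi^{q+1}=t\Gamma\mathbf 1^Tz^q,\qquad o^{q+1}=\frac{o^q}2+\frac{\mathbf 1^TY^q+\pi^q}{2N_0}.\end{gathered} \tag{4.3}$$
For $z\ge0$, it updates $z$ as $T_t$ does, and it sends each block coordinate to the upper end of its interval (4.1). It is therefore an orbit of $T_t$, provided that all block coordinates are nonincreasing in $q$.

Take $z^0=Z^0$ and a rational $\pi^0\ge\Gamma\sup_{\mathcal Z}\mathbf 1^TZ^0$. Then $\pi^q$ is nonincreasing. Give the two spare coordinates of $Y^0$ a rational value at least $t_0^{-2}\sup_{\mathcal Z}\|Z^0\|_\infty$, and set its other coordinates to zero.

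The spare coordinates ensure that $z^2=z^1=z^0$. For $q\ge2$ we have $z^{q+1}=\min\{z^q,\tau|F(z^{q-2})|\}$. By induction,
$$z^{3k}=z^{3k+1}=z^{3k+2}=Z^k. \tag{4.4}$$
None of $z^q,Y^q,\pi^q$ depends on $o^0$.

**Step 4: the block is nonincreasing.** Put
$$\delta_q=o^q-o^{q+1},\qquad \Delta_q=\|Y^{q+1}-Y^q\|_1,\qquad \rho_k=\|Z^{k-1}-Z^k\|_1 .$$
It is enough to prove that $\delta_q\ge\Delta_q$ for all $q$.

The map in (4.2) is Lipschitz uniformly in τ, so $\rho_{k+1}$ is at most a constant times $\rho_k$. By (4.3) and (4.4), there is an integer $C\ge1$, depending only on $B_1,B_2,B_3$, such that
$$\Delta_q\le Ct\rho_k\qquad(k\ge1,\ \ 3k+1\le q\le3k+3).$$
Moreover $\pi^{3k}-\pi^{3k+1}=t\Gamma\rho_k$ for $k\ge1$. Set $\Gamma=32N_0C$. Choose a rational $o^0$ so large that $\delta_0\ge64\max_{q\le3}\Delta_q$ for all $t\in[t_0,1]$ and $Z^0\in\mathcal Z$.

Whenever $\delta_{q-1}\ge\Delta_{q-1}$, the last equation of (4.3) gives
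$$\delta_q\ge\frac{\delta_{q-1}}2+\frac{\pi^{q-1}-\pi^q-\Delta_{q-1}}{2N_0}\ge\frac{\delta_{q-1}}4+\frac{\pi^{q-1}-\pi^q}{2N_0}.$$
Suppose that $\delta_j\ge\Delta_j$ for all $j<q$. If $q\le3$, then $\delta_q\ge\delta_0/64\ge\Delta_q$. If $3k+1\le q\le3k+3$ with $k\ge1$, then
$$\delta_q\ge\frac{\delta_{3k+1}}{16}\ge\frac{t\Gamma\rho_k}{32N_0}\ge\Delta_q .$$
Thus (4.3) is the orbit of $T_t$.

Finally, $z^q\to Z^\infty$ by (4.4). By (4.3), the sequences $Y^q$, $\pi^q$ and $o^q$ converge as well, and their limits vanish if $Z^\infty=0$. □

### 4.3. Variables that may increase

**Proposition 4.4.** *Let $\xi=(r,y)$ be a vector variable, and let $g,G$ be two-layer maps. Consider*
$$r^{k+1}=\min\{r^k,\tau g(\xi^k)\},\qquad y^{k+1}=\tau G(\xi^k), \tag{4.5}$$
*with $\xi^0$ in a bounded set of nonnegative vectors. Suppose that there is a scalar two-layer function $V$ such that, for all $\tau\in(0,1]$ and along all these orbits, $g,G,V$ are nonnegative and*
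$$V(\xi^k)-V(\xi^{k+1})\ge\|\xi^{k+1}-\xi^k\|_1 . \tag{4.6}$$
*Then there are a centered objective with rational coefficients, a rational affine map $\xi^0\mapsto x^0$ and a number $c>0$ with the following properties. Each resulting problem is centered and without backtracking, and its iterates converge at every level. For $\alpha<1$, the first coordinates of the limit are $c\lim r^k$, and α is successful if and only if $\xi^k\to0$.*

*Proof.* Let the integer $L\ge1$ be a Lipschitz constant of every component $G_j$ for the norm $\|\cdot\|_1$. By (4.6), the nonnegative sequences $LV(\xi^k)$ and $LV(\xi^k)+G_j(\xi^k)$ are nonincreasing. Let $P^0$ be a rational upper bound for their initial values over all $\xi^0$, and put
$$P^{k+1}=\tau LV(\xi^k),\qquad Z^k=(r^k,\ P^k,\ P^k\mathbf 1+y^k).$$
Then ξ is a rational linear function of $Z$, so
$$F(Z)=\big(g(\xi),\ LV(\xi),\ LV(\xi)\mathbf 1+G(\xi)\big)$$
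is a two-layer map. The coordinates of $Z^{k+1}$ other than $r$ equal those of $\tau F(Z^k)$ and do not exceed those of $Z^k$. Hence $Z^k$ satisfies (4.2). Also, $Z^k\to0$ if and only if $\xi^k\to0$. Proposition 4.3 completes the proof. □

## 5. Classification of the successful levels

Given a set $E$, we build a recursion of the form (4.5) in two parts. The first part emits infinitely many small pulses exactly when $\alpha\in E$, at least for α away from 1. The second part tends to zero exactly when it receives infinitely many pulses.

### 5.1. Lists of intervals

By a *list* we mean a finite or infinite sequence of nonempty open intervals with dyadic endpoints in $[0,1)$. Repetitions are allowed. The next lemma is the usual construction of a point-finite refinement.

**Lemma 5.1.** *For every $G_\delta$ set $E'\subseteq\mathbb R$ there is a list such that a number $\lambda\in(0,\frac12]$ belongs to $E'$ if and only if it lies in infinitely many entries. If $E'$ is effective, the list can be generated by a Turing machine.*

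*Proof.* Write $E'\cap(0,\frac34)=\bigcap_kU_k$, where $U_1\supseteq U_2\supseteq\cdots$ and $U_k=\bigcup_l(a_{kl},b_{kl})$ with dyadic endpoints in $[0,\frac34]$. Put
$$V_{kl}=(a_{kl},b_{kl})\setminus\bigcup_{j<l}\,[a_{kj}+2^{-l},\ b_{kj}-2^{-l}].$$
Each $V_{kl}$ is a finite union of dyadic open intervals. List the components of all these sets.

Let $\lambda\in U_k$, and let $j$ be the first index with $\lambda\in(a_{kj},b_{kj})$. Then $\lambda\in V_{kj}$, while $\lambda\notin V_{kl}$ for all large $l$. So λ lies in infinitely many entries exactly when it lies in infinitely many $U_k$, that is, in all of them. Every step is computable when $E'$ is effective. □

The coding in the following lemma is classical [9, 14]. We include the proof because we need exactly two layers.

**Lemma 5.2.** *There are an integer $D$, a rational affine map $\chi^0:[0,1]\to[0,1]^D$ and a two-layer map $\Phi:\mathbb R\times\mathbb R^D\to\mathbb R^D$ with the following property. For every list there is $\gamma\in[0,1]$ such that:*

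*(i) the orbit $\chi^{k+1}=\Phi(1,\chi^k)$ starting at $\chi^0(\gamma)$ stays in $[0,1]^D$;*

*(ii) among the intervals $J_k=(\chi_1^k,\chi_2^k)$, the interval $J_0$ is empty and the nonempty ones form the list.*

*If a Turing machine generates the list, γ can be chosen rational.*

*Proof.* Fix a universal Turing machine with binary tapes and blank symbol 0. Its input is $1^p0$ followed by an infinite binary word. It runs program number $p$ with that word as oracle, and idles forever if the program stops.

Code each half-tape $b_1b_2\dots$ by $\sum_j2b_j3^{-j}$, and code the control states by distinct rationals in $[0,1]$. Let γ be the code of the input. The first bit of a half-tape is determined by whether its code $s$ lies in $[0,\frac13]$ or in $[\frac23,1]$. Removing or adding a first bit $b$ acts by $s\mapsto3s-2b$ or $s\mapsto(s+2b)/3$.

Add two registers with the instructions $s\mapsto0$, $s\mapsto s/2$ and $s\mapsto(1+s)/2$. They can build any dyadic number in $[0,1)$. Add two output coordinates $\chi_1,\chi_2$, initially zero. They copy the registers at an output instruction and are set to zero at every other step.

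Any list can be read from a suitable oracle. A list generated by a Turing machine needs only the zero oracle, and then γ is rational.

One step of this machine is a rational affine map on each of finitely many disjoint closed rational boxes $Q=\prod_i[Q_i^-,Q_i^+]\subseteq[0,1]^D$. Write this map as $\varphi_Q(1,\cdot)$ with $\varphi_Q$ linear, and set
$$d_Q(\sigma,X)=\sum_i\big((\sigma Q_i^--X_i)_++(X_i-\sigma Q_i^+)_+\big),\qquad \Phi_j=\sum_Q\big(\varphi_{Q,j}-Cd_Q\big)_+ .$$
The function $d_Q(1,\cdot)$ vanishes on $Q$ and is bounded away from zero on the other boxes. For a large integer $C$, only the box containing the current configuration contributes to the sum. The next configuration is nonnegative, so $\Phi(1,\cdot)$ performs one step of the machine. □

### 5.2. Pulses

Fix an integer $K\ge4$, let $\tau\in(0,1]$, and put $\beta=K\tau$. Let γ be a number provided by Lemma 5.2. In the rest of this section, a superscript $+$ denotes the value at the next time. Consider
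$$\begin{gathered}\sigma^+=\tfrac\tau2\sigma,\qquad X^+=\tfrac\tau2\Phi(\sigma,X),\qquad \omega^+=0,\\ \nu^+=\min\{\nu,\ \tau(\tfrac\nu2+K\omega)\},\qquad e^+=\tau\big(\min\{\nu-X_1,\ X_2-\nu\}\big)_+,\end{gathered} \tag{5.1}$$
starting from $\sigma=\omega=1$, $X=\chi^0(\gamma)$, $\nu=1/K$ and $e=0$. A *pulse* is a time $k$ with $e^k>0$. The variable ω holds ν fixed for one step, which lets the recursion read the level.

**Lemma 5.3.** *(i) If $\beta\ge4$, then $e^{k+1}>0$ if and only if $2/\beta\in J_k$.*

*(ii) For every $\tau\in(0,1]$, the $D+4$ variables of (5.1) are nonnegative and tend to zero. The sum of their absolute changes at step $k$ is at most $6K(D+4)(\sigma^k-\sigma^{k+1})$.*

*Proof.* By homogeneity, $\sigma^k=(\tau/2)^k$ and $X^k=\sigma^k\chi^k$.

(i) Here $\nu^1=1/K$. Hence $\nu^k=(\tau/2)^{k-1}/K=(2/\beta)\sigma^k$ for $k\ge1$, and the claim follows from the formula for $e^+$. For $k=0$ both conditions fail, because $J_0$ is empty.

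(ii) We have $\nu^1\le\tau(\frac1{2K}+K)\le3K\sigma^1$, and $\nu^k/\sigma^k$ is constant for $k\ge1$. Also $e^{k+1}\le\tau\sigma^k/2=\sigma^{k+1}$. At time $k$, every variable therefore lies in $[0,3K\sigma^k]$. It remains to note that $\sigma^k\le2(\sigma^k-\sigma^{k+1})$. □

### 5.3. Amplification and reset

The pulses decay geometrically, so they must be amplified. The amplifier must also return exactly to zero, since otherwise one pulse would keep it running forever. Starting from $R=1$ and $a=b=0$, consider
$$a^+=\beta\min\{a+e,\ (R-b)_+\},\qquad b^+=\beta a,\qquad R^+=\min\{R,\tau g_R\}. \tag{5.2}$$
Here $\mu=\max\{a,b\}$ and
$$g_R=\tfrac R2+\big(K(\tfrac R2-\mu)-\tfrac R2\big)_+-K(\tfrac R4-\mu)_+ .$$
Thus $g_R$ is the point of $[\frac R2,\frac{KR}4]$ nearest to $K(\frac R2-\mu)$. It follows that
$$\tfrac\tau2R\le R^+\le\min\{1,\tfrac\beta4\}R, \tag{5.3}$$
$$R^+=R\ \text{ if }\beta\ge4\text{ and }\mu\le\tfrac R4,\qquad\qquad R^+\le\tfrac R2\ \text{ if }\mu\ge\tfrac R2 . \tag{5.4}$$
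In particular $R^k>0$ for all $k$. Since $\beta R\le2KR^+$, induction gives
$$0\le a^k\le2KR^k,\qquad 0\le b^k\le4K^2R^k . \tag{5.5}$$

**Lemma 5.4.** *We have $R^k\to0$ if and only if $\beta<4$ or there are infinitely many pulses.*

*Proof.* The case $\beta<4$ follows from (5.3), so let $\beta\ge4$. Call a time $k$ *regular* if $b^k\le a^k$. Time 0 is regular. At a regular time there are two cases.

*Case 1: $a^k\le R^k/4$.* Then $R^{k+1}=R^k$. Since $R^k-b^k\ge\frac34R^k>a^k$, we have $a^{k+1}\ge\beta a^k=b^{k+1}$, so $k+1$ is regular. Moreover $a^{k+1}\ge4a^k$, and $a^{k+1}>0$ if $e^k>0$.

*Case 2: $a^k>R^k/4$.* Then $b^{k+1}>R^k\ge R^{k+1}$. Hence $a^{k+2}=0$, $R^{k+2}\le R^{k+1}/2$ and $b^{k+3}=0$. So $k+3$ is regular.

Follow the resulting chain of regular times from time 0.

Suppose that there are infinitely many pulses. If Case 2 occurred only finitely often, then $R^k$ would eventually be constant. After the next pulse, $a^k$ would be positive and would grow by a factor of at least 4 at every step, contradicting (5.5). So Case 2 occurs infinitely often, and $R^k\to0$.

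Suppose instead that $e^k=0$ for all $k\ge k_0$. If the chain never meets Case 2 from $k_0$ on, then $R^k$ is eventually constant. If it meets Case 2 at some $k\ge k_0$, then $a^{k+3}=b^{k+3}=0$. These variables remain zero, and $R^k$ is again eventually constant. In both situations its limit is positive. □

**Lemma 5.5.** *The recursion formed by (5.1) and (5.2) satisfies the hypotheses of Proposition 4.4, with $r=(R,\nu)$. Its state tends to zero if and only if $R^k\to0$.*

*Proof.* Since $\beta=K\tau$, the recursion has the form (4.5). The maps $g,G$ are two-layer, independent of τ and γ, and nonnegative along the orbits. The last assertion follows from (5.5) and Lemma 5.3(ii).

Put $\psi=2(b-a)_+-a-b$ and
$$V=(40K^2+1)R+\psi+6K(D+4)\sigma .$$
By (5.5), $-8K^2R\le\psi\le4K^2R$, so $V\ge0$. In view of Lemma 5.3(ii), inequality (4.6) follows from
$$40K^2(R-R^+)+\psi-\psi^+\ge|a^+-a|+|b^+-b| . \tag{5.6}$$

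*Case 1: $\beta\le2$ or $\mu\ge R/2$.* By (5.3) and (5.4), $R-R^+\ge R/2$. The left side of (5.6) is then at least $20K^2R-12K^2R$. The right side is at most $8K^2R$.

*Case 2: $\beta>2$ and $\mu<R/2$.* Then $R-b>a$, so $a^+\ge\beta a=b^+\ge a$. Consequently
$$\psi-\psi^+=(a^+-a)+(b^+-b)+2(b-a)_+\ge(a^+-a)+(b^+-b)+2(b-b^+)_+ .$$
The last expression equals $|a^+-a|+|b^+-b|$. □

### 5.4. The main theorem

**Theorem 5.6.** *Let $0\le\alpha_0<1$. There are a dimension $m$, rational symmetric matrices $A,W$ with $A\pm W\succ0$, vectors $\bar x,\bar d\in\mathbb Q^m$ and a number $c>0$ with the following property. For every $G_\delta$ set $E$ with $(\alpha_0,1]\subseteq E\subseteq[0,1]$, there is $\gamma\in[0,1]$ such that the problem*
$$\tilde{\mathcal H}(x)=\tfrac12x^TAx\ \oplus\ (-1,0,1)\odot\big(1+\tfrac12x^TWx\big),\qquad x^0=\bar x+\gamma\bar d,$$
*is centered and, for Algorithm 1 with $\theta\le\frac12$:*

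*(i) the problem is without backtracking, and the iterates converge at every level;*

*(ii) their limit is the minimizer $0$ if and only if $\alpha\in E$.*

*If $E$ is effective, γ can be chosen rational. If $E$ is open in $[0,1]$, then $\gamma\in[0,1]$ can be chosen so that the limit has norm at least $c$ for every $\alpha\notin E$.*

*Proof.* Choose an integer $K$ with $K(1-\alpha_0)^3\ge4$. By Lemma 5.5, Proposition 4.4 applies to (5.1)–(5.2), simultaneously for all the numbers γ provided by Lemma 5.2. The initial state is a rational affine function of γ. This yields $A,W,\bar x,\bar d,c$, all independent of $E$, and proves (i).

Given $E$, put
$$E'=\big\{\lambda>0:\ 1-(2/(K\lambda))^{1/3}\in E\big\}.$$
Under this change of variable, the preimage of a rational open interval is an open interval with computable rational or infinite endpoints. So $E'$ is a $G_\delta$ set, and it is effective if $E$ is. Take the list given by Lemma 5.1 and the corresponding γ of Lemma 5.2. This γ is rational in the effective case.

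The level 1 belongs to $E$ and is successful by Proposition 3.5(iii). Let $\alpha<1$. If $\beta<4$, then $\alpha>\alpha_0$, so $\alpha\in E$, and α is successful by Lemmas 5.4 and 5.5. If $\beta\ge4$, then $2/\beta\in(0,\frac12]$, and Lemmas 5.1–5.5 give
$$\alpha\in E\iff 2/\beta\in E'\iff\text{there are infinitely many pulses}\iff R^k\to0\iff\alpha\in\mathcal S .$$
This proves (ii).

Finally, let $E=U\cap[0,1]$ with $U$ open in $\mathbb R$, and define $E'$ using $U$ in place of $E$. Use the list in which every nonempty dyadic open subinterval of $E'\cap(0,\frac34)$ appears infinitely often. The equivalences above remain valid. If $\alpha\notin E$, then $\beta\ge4$ and there is no pulse at all. Hence $a^k=b^k=0$ and $R^k=1$ for all $k$, so one coordinate of the limit equals $c$. □

**Corollary 5.7.** *Let $n\ge1$ and $E\subseteq[0,1]$.*

*(i) $E$ is the set of successful levels of a centered problem with $n$ objectives and without backtracking if and only if it is a $G_\delta$ set containing a neighborhood of 1 in $[0,1]$.*

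*(ii) Such a problem can be chosen rational if and only if $E$ is, in addition, effective.*

*(iii) If backtracking is allowed, every set of successful levels of a centered problem differs from a set in (i) by a countable set.*

*Proof.* Combine Proposition 3.5 with Theorem 5.6, repeating the objective $n$ times. □

## 6. Examples

In this section $\alpha_0=0.99$, and $\tilde{\mathcal H}$ is the corresponding objective of Theorem 5.6. The first three examples differ only in the starting point.

**Example 6.1.** Enumerate the rationals of $[0,1]$ as $r_1,r_2,\dots$, and let
$$U_k=[0,1]\cap\bigcup_j\,(r_j-2^{-j-k},\ r_j+2^{-j-k}).$$
The set $E=(\alpha_0,1]\cup\bigcap_kU_k$ is an effective $G_\delta$ set, and $U_k$ has measure at most $2^{1-k}$. From a suitable rational starting point, the method therefore succeeds at every rational level and fails at almost every level in $[0,0.99]$.

With the open set $E=(\alpha_0,1]\cup U_k$ instead, all rational levels still succeed. On a set of levels of measure at least $0.99-2^{1-k}$, the limit lies at distance at least $c$ from the minimizer. The constant $c$ does not depend on $k$.

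**Example 6.2.** The irrationals form an effective $G_\delta$ set. From another rational starting point, a level $\alpha\le0.99$ is therefore successful if and only if it is irrational. The opposite pattern cannot occur in a quadratic problem without backtracking, because the rationals of an interval are not a $G_\delta$ set, by Baire's theorem.

**Example 6.3.** Let $T=\{j\in\mathbb N:\forall k\,\exists l\ \mathsf R(j,k,l)\}$ be a $\Pi_2^0$-complete set, with $\mathsf R$ decidable. One may take the set of programs that halt on all inputs. The intervals $I_j=(\frac{\alpha_0}{j+2},\frac{\alpha_0}{j+1})$ are disjoint, so
$$E=(\alpha_0,1]\cup\bigcup_{j\in T}I_j=(\alpha_0,1]\cup\bigcap_k\ \bigcup_{(j,l):\,\mathsf R(j,k,l)}I_j$$
is an effective $G_\delta$ set. Its rational members form a $\Pi_2^0$ set, and $j\in T$ exactly when the midpoint of $I_j$ lies in $E$. Hence, for one fixed rational problem, deciding whether a rational level is successful is $\Pi_2^0$-complete. It remains undecidable with an oracle for the halting problem.

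**Example 6.4.** The same sets occur with conflicting objectives. Add a scalar variable $z$, start at $(x^0,0)$, and take
$$\tilde{\mathcal H}_1=\tilde{\mathcal H}(x)\oplus(z-1)^2,\qquad \tilde{\mathcal H}_2=\tilde{\mathcal H}(x)\oplus(z+1)^2 .$$
This is a quadratic problem, since $f(x)\le f(x^0)$ on its set Ω. At $z=0$ we have $\max_ih_i=h(x,v)+2|v_z|$. Thus $z$ stays at zero and $x$ follows the same orbit as before. The point $(x,0)$ is weakly Pareto optimal exactly when $x=0$, so again $\mathcal S=E$.

## 7. Discussion

### 7.1. Comparison with earlier work

The convergence theorems in [10, 11, 12] concern one interval problem or one level at a time. Boudou et al. [3] showed that non-affine aggregation of gradients of convex functions can destroy monotonicity. This makes failures such as Example 3.3 plausible, but does not describe how they depend on a parameter.

Undecidability is known for the stability of saturated linear systems [2], and basins of attraction can be noncomputable [8]. The arithmetical complexity of attractors is studied in [13]. Computation has also been embedded in online gradient descent [4], and the complexity of crisp gradient descent is studied in [5, 6]. The idea of driving an asymmetric computation inside a symmetric, energy-decreasing system appears in work on Hopfield networks [15]. The offset $o$ in Proposition 4.3 plays a similar role.

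Theorem 5.6 requires more than a simulation of this kind. The iteration is fixed by two symmetric matrices and must decrease a strongly convex quadratic. The level multiplies every simulated operation, and the same data must work at all levels. The outcome must also depend on infinitely many events, which is the purpose of Lemma 5.4.

### 7.2. Role of the level

For the objectives considered here, $h_i$ is nonincreasing in α. A point that is critical at one level is therefore critical at all lower levels. This monotonicity does not pass to the runs of the algorithm.

Apart from a problem-dependent neighborhood of 1, success on a grid such as those of [12, Tables 3 and 4] gives no general guarantee at other levels. By Example 6.1, even success at all rational levels does not.

### 7.3. Global convexity

The endpoints in Theorem 5.6 are strongly convex quadratics on the ellipsoid $\{f<1\}$, which contains all iterates. They can be made strongly convex on all of $\mathbb R^m$ by changing $w$ far away.

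Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put
$$\phi_\varepsilon(x)=\phi\big(\varepsilon\log(1+\|x\|^2)\big),\qquad w_\varepsilon=C_\varepsilon+\tfrac12\phi_\varepsilon(x)\,x^TWx,$$
with $C_\varepsilon$ so large that $w_\varepsilon>0$ everywhere. We have $\|\nabla\phi_\varepsilon\|=O(\varepsilon/\|x\|)$ and $\|\nabla^2\phi_\varepsilon\|=O(\varepsilon/\|x\|^2)$. Hence $\nabla^2w_\varepsilon=\phi_\varepsilon W+O(\varepsilon)$, uniformly in $x$.

For small ε, all endpoints $f\pm tw_\varepsilon$ are therefore smooth, globally strongly convex and minimized at the origin. On $\{f<1\}$ the function $w_\varepsilon$ differs from $w$ by a constant, so the iterates are unchanged.

### 7.4. Limitations

The results concern exact arithmetic and the limit of the iteration. A run with a positive stopping tolerance sees only finitely many steps.

The starting points lie on the invariant diagonal of Lemma 4.1, and we claim no stability under perturbation of the data. The dimension and the condition numbers are finite, but we have not estimated them. We also do not know whether backtracking can produce a set $\mathcal S$ that is not a $G_\delta$ set.

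## 8. Conclusion

We have determined the sets of levels at which the fuzzy gradient descent method can solve a centered quadratic problem without backtracking. They are exactly the $G_\delta$ sets that contain a neighborhood of 1, and rational problems give exactly the effective ones. Backtracking adds nothing beyond countable modifications. Once the neighborhood of 1 is fixed, one objective with a single triangular coefficient realizes all these sets.

Two questions remain open: the least dimension in which this happens, and the structure of the successful levels for almost every starting point.
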